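# Spurious equilibria in the Gaussian orthogonal Wasserstein GAN: a sharp error floor and a critical width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where min-max algorithms stop on the Gaussian benchmark of orthogonal Wasserstein GANs. A rank-$p$ linear generator in dimension $d$ plays against a discriminator with $d$ orthonormal hidden units. Every local minimax point of this game is global and performs PCA. However, the game has no differential Stackelberg equilibrium, and for every learning rate ratio $\tau$, small-step $\tau$-GDA and $\tau$-SGA reach a local minimax point only from a null set. For $\tau$ above an explicit threshold, almost every orbit started near the solutions converges linearly to a point with the optimal value and the wrong covariance. For $\tau$-GDA with large $\tau$, the essential supremum of the covariance error over convergent orbits is exactly $\sqrt{(1-1/p)\operatorname{tr}\Sigma_p/\tau}$, where $\Sigma_p$ is the PCA covariance. With fewer than $d+p(p-1)/2$ hidden units, no smooth nonsingular algorithm that fixes critical points reaches the solutions at a summable rate from a set of positive measure. From that width on, $\tau$-GDA converges locally and linearly to PCA.

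## 1 Introduction

Orthogonality constraints turn the training of a Wasserstein GAN into a Riemannian min-max problem
$$\min_{x\in\mathcal M_1}\max_{y\in\mathcal M_2}f(x,y).$$
Zhang (2025) gives conditions under which gradient-descent-ascent ($\tau$-GDA) and an asymptotic form of symplectic gradient adjustment ($\tau$-SGA) converge locally to a differential Stackelberg equilibrium (DSE). That paper also introduces a Gaussian benchmark, on which training is unstable at $\tau=1$ and stable at $\tau=10$ and $100$. It suggests that DSE may describe the points reached. Yet at $\tau=100$ the reported covariance error stays near $0.2$, while the PCA error is $0.01$. This leads to our question: *which points attract the algorithms on this benchmark, and how far are they from PCA?*

Table 1 lists the closest results. Those that justify a large $\tau$ consider one critical point at a time, with a threshold that depends on the point. In our game, non-minimax critical points accumulate on the solutions, and their thresholds are unbounded. The known impossibility results choose the game after the ratio or the algorithm. Here a single game, designed for another purpose, defeats every ratio. The theorem of Chen et al. (2026) covers more algorithms than our Theorem 3.5(a), and neither implies the other.

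| Reference | Setting | Conclusion |
|---|---|---|
| Feizi et al. (2017); Cho & Suh (2019) | Gaussian data, exact Wasserstein loss | The optimal linear generator is PCA |
| Jin et al. (2020); Fiez & Ratliff (2021) | Invertible $\mathrm{Hess}_yf$ | The points stable for all large $\tau$ are the DSE; each fixed $\tau$ fails on some game |
| Chae et al. (2024) | Singular $\mathrm{Hess}_yf$ | Local minimax points can repel $\tau$-GDA; pointwise guarantees for extragradient |
| Zhang (2022) | Finite-sample Gaussian moment matching | Matching $d$ features but not the covariance gives non-Nash critical points |
| Chen et al. (2026) | Any uniform Borel method | In some constructed game, the solution has a null basin |
| This work | One fixed GAN | Almost sure failure for every $\tau$, exact error floor, exact critical width |

*Table 1: Earlier results on the limits of min-max algorithms and on Gaussian GANs.*

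Section 2 solves the game. Section 3 analyzes the algorithms, and Section 4 evaluates the results on the benchmark. Our contributions are the following.

- We show that $\tau$-GDA and the exact $\tau$-SGA almost never converge to a local minimax point, even when every nearby orbit converges linearly.
- We locate the limits of almost all convergent $\tau$-GDA orbits and obtain the sharp constant in their $\tau^{-1/2}$ error.
- We determine the discriminator width at which linear convergence to PCA becomes possible. The lower bound holds for a whole class of algorithms.

## 2 Equilibria of the Gaussian orthogonal Wasserstein GAN

### 2.1 Setup

Let $2\le p<d\le k$. The data covariance $\Sigma$ has eigenvalues $\lambda_1>\dots>\lambda_d>0$ and orthonormal eigenvectors $e_i$. Put $V=\operatorname{span}(e_1,\dots,e_p)$ and $\Sigma_p=\sum_{i\le p}\lambda_ie_ie_i^\top$.

The generator is $x=A\in\mathbb R^{d\times p}$. The discriminator is $y=(W,v)$, where $v$ is a unit vector of $\mathbb R^k$ and $W=(w_1,\dots,w_k)\in\mathbb R^{d\times k}$ satisfies $WW^\top=I_d$. It computes
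$$D_y(\cdot)=\sum_iv_i\,\sigma(\langle w_i,\cdot\rangle),\qquad \sigma(a)=\sqrt{a^2+\epsilon^2},\quad\epsilon>0.$$
The benchmark has $k=d$. For $k>d$ the $w_i$ form a Parseval frame, as in Cisse et al. (2017), so $D_y$ remains 1-Lipschitz. We use the Euclidean metric for $A$ and $v$, and the canonical Stiefel metric for $W$ (Edelman et al., 1998).

With $Z$ a standard normal variable, define
$$\varphi(s)=\mathbb E\sqrt{sZ^2+\epsilon^2},\qquad g=\varphi-\varphi(0),\qquad\psi=g^2.$$
The payoff is the smooth function
$$f=\mathbb E_{\mathcal N(0,\Sigma)}D_y-\mathbb E_{\mathcal N(0,AA^\top)}D_y=\langle v,h\rangle,\qquad h_i=\varphi(w_i^\top\Sigma w_i)-\varphi(|A^\top w_i|^2).$$
For $z=(A,W,v)$ we write $\operatorname{err}(z)=\|AA^\top-\Sigma_p\|_F$.

### 2.2 Minimax points and spurious critical points

A point $(x^*,y^*)$ is *global minimax* if $y^*$ maximizes $f(x^*,\cdot)$ and $x^*$ minimizes $\max_yf$. It is *local minimax* if $y^*$ is a local maximum of $f(x^*,\cdot)$ and, for all small $r>0$, $x^*$ is a local minimum of $\max_{\operatorname{dist}(y,y^*)\le r}f(\cdot,y)$. Local minimax points are critical and satisfy $\mathrm{Hess}_yf\preceq0$ (Jin et al., 2020). A DSE is a critical point at which $-\mathrm{Hess}_yf$ and the Schur complement of $\mathrm{Hess}_yf$ in $\mathrm{Hess}f$ are positive definite. Every DSE is local minimax.

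Set $\nu_*=\big(\sum_{i>p}\psi(\lambda_i)\big)^{1/2}$.

**Definition 2.1.** Let $\mathcal C$ be the set of $(A,W,v)$ such that, for some partition $\{1,\dots,k\}=J\cup K$:

- the $w_i$, $i\in K$, are $\pm e_{p+1},\dots,\pm e_d$ in some order, so that $(w_j)_{j\in J}$ is a Parseval frame of $V$;
- $v_i=g(w_i^\top\Sigma w_i)/\nu_*$ for $i\in K$, and $v_j=0$ for $j\in J$;
- $\operatorname{Range}(A)\subset V$, and $|A^\top w_j|^2=w_j^\top\Sigma w_j$ for $j\in J$.

Let $\mathcal Z=\{z\in\mathcal C:AA^\top=\Sigma_p\}$.

The set $\mathcal Z$ is a compact manifold. It consists of finitely many copies of the product of $O(p)$ with the manifold of Parseval frames of $V$. If $k=d$, then $\dim\mathcal Z=p(p-1)$. In that case $\mathcal C$ is a manifold of dimension $3p(p-1)/2$, since each $A^\top w_j$ ranges over a sphere.

**Proposition 2.1.**

(a) For every $k\ge d$, the set of global minimax points is $\mathcal Z$. Every point of $\mathcal C$ is critical, with the optimal value $\nu_*$.

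(b) If $k=d$, the set of local minimax points is also $\mathcal Z$, and $f$ has no DSE. At every point of $\mathcal C\setminus\mathcal Z$, $\mathrm{Hess}_yf$ has a positive eigenvalue.

See Appendix C for the proof. The absence of DSE comes from a degeneracy in the discriminator, so it persists modulo the symmetry $A\mapsto AO$, $O\in O(p)$.

## 3 Limits of simultaneous min-max algorithms

Let $B=\mathrm{grad}^2_{yx}f$. For $\gamma,\tau>0$ and $\theta\ge0$, the $\tau$-SGA update $z_{t+1}=\mathbf T(z_t)$ moves along
$$-\gamma\big(\mathrm{grad}_xf+\theta B[\mathrm{grad}_yf]\big),\qquad\gamma\Big(\tau\,\mathrm{grad}_yf-\frac\theta\tau B^\top[\mathrm{grad}_xf]\Big),\tag{1}$$
followed by polar projection of $W$ and normalization of $v$. This is the exact rule of Zhang (2025), with $\theta=\mu\tau(\tau+1)/2$. The case $\theta=0$ is $\tau$-GDA.

### 3.1 Convergence to non-isolated fixed points

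We need two facts about a general self-map $\mathbf T$ of a Riemannian manifold. The first is a standard variant of Ostrowski's theorem, used for GANs by Mescheder et al. (2018).

**Lemma 3.1.** Let $\mathbf T$ be $C^1$, and let $z$ lie on a submanifold $\mathcal F$ of fixed points. Suppose that $\mathbf T'(z)$ has $\operatorname{codim}\mathcal F$ eigenvalues in the open unit disc. Then every orbit with $z_0$ near $z$ converges linearly to a point of $\mathcal F$ at distance $O(\operatorname{dist}(z_0,z))$ from $z$.

Call $\mathbf T$ *nonsingular* if preimages of null sets are null. At a fixed point $z$, let $m(z)$ count the eigenvalues of $\mathbf T'(z)$ of modulus at least one, with algebraic multiplicity.

**Theorem 3.2.** Let $\mathbf T$ be $C^2$ and nonsingular.

(a) Only a null set of orbits converges to fixed points at which $\mathbf T'$ has spectral radius greater than one.

(b) Let $\mathcal F$ be a compact submanifold of fixed points, with $m(z)>\dim\mathcal F$ on $\mathcal F$. Only a null set of orbits satisfies $\sum_t\operatorname{dist}(z_t,z)<\infty$ for some $z\in\mathcal F$.

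Part (a) is the familiar avoidance theorem (Panageas & Piliouras, 2017; Lee et al., 2019). Part (b) requires no instability. Appendix D proves both with one volume argument.

### 3.2 Behavior of $\tau$-GDA and $\tau$-SGA near the solutions

Put $\kappa(s)=\varphi'(s)/\varphi'(0)$, which lies in $(0,1)$ for $s>0$, and
$$\tau_*=\frac1{\lambda_p-\kappa(\lambda_d)(\lambda_p-\lambda_d)}.$$
The relevant stability condition is
$$\frac\tau{\tau_*}+\theta\Big(1+\frac1\tau\Big)\frac{\lambda_p\,g(\lambda_d)}{\epsilon\,\nu_*}>1.\tag{2}$$
For $\tau$-GDA it reads $\tau>\tau_*$. Below, "small $\gamma$" means $0<\gamma<\gamma_0$, where $\gamma_0$ depends only on the game, $\tau$ and $\theta$.

**Theorem 3.3.** Let $k=d$, $\tau>0$ and $\theta\ge0$, and run (1) with small $\gamma$.

(a) The initial points whose orbits converge to a local minimax point form a null set.

(b) If (2) holds, every orbit started in some neighborhood of $\mathcal Z$ converges linearly to a point of $\mathcal C$. For almost every such orbit, the limit has $AA^\top\ne\Sigma_p$.

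(c) If (2) fails, $\mathbf T'$ has spectral radius greater than one everywhere on $\mathcal Z$.

The proof is in Appendix E.

### 3.3 The error floor of $\tau$-GDA

Let $k=d$ and $z\in\mathcal C$. Define three matrices indexed by $J$:
$$E_{jl}=w_j^\top(\Sigma-AA^\top)w_l,\qquad S=\operatorname{diag}(w_j^\top\Sigma w_j),\qquad u^\top Lu=\sum_{j<l}E_{jl}^2(u_j-u_l)^2.\tag{3}$$
The error $E$ has zero diagonal, so no hidden unit sees it. The matrix $L$ is the graph Laplacian with weights $E_{jl}^2$.

Informally, the generator removes a small visible mismatch at a rate set by $S$, while the discriminator amplifies it by rotating, at a rate set by $\tau L$. Since $L$ is quadratic in $E$, the generator prevails when $E$ is below order $\tau^{-1/2}$. The exact radius is
$$R_\tau=\sqrt{\Big(1-\frac1p\Big)\frac{\operatorname{tr}\Sigma_p}\tau}.$$

**Theorem 3.4.** Let $k=d$, and run $\tau$-GDA with small $\gamma$.

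(a) Suppose $p=d-1$ or $\tau\ge\operatorname{tr}\Sigma/\lambda_d^2$. Outside a null set of initial points in the whole parameter space, every convergent orbit has a limit $z\in\mathcal C$ with
$$\tau L\preceq S\qquad\text{and}\qquad0<\operatorname{err}(z)\le R_\tau.$$

(b) Suppose $\frac1\tau+\frac1p\sqrt{\operatorname{tr}\Sigma_p/\tau}<\frac1{\tau_*}$. For every nonempty open interval $I\subset(0,R_\tau)$, there is a nonempty open set of initial points whose orbits converge linearly to limits with error in $I$.

Appendix F contains the proof. Both hypotheses hold for large $\tau$, and $R_\tau$ does not depend on $\epsilon$. Thus, for small $r$, an error of at most $r$ on almost every convergent orbit requires $\tau\ge(1-1/p)\operatorname{tr}\Sigma_p/r^2$ in this range of $\tau$, and that ratio suffices.

### 3.4 The critical width

We now ask whether another algorithm or a wider discriminator removes the floor. Let
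$$k_*=d+\frac{p(p-1)}2.$$

**Theorem 3.5.**

(a) Let $d\le k<k_*$. Let $\mathbf T$ be any nonsingular $C^2$ update rule that fixes the critical points of $f$. Outside a null set of initial points, every orbit that converges to some $z\in\mathcal Z$ has
$$\sum_t\operatorname{dist}(z_t,z)=\infty.$$

(b) Let $k\ge k_*$, assume (2), and run (1) with small $\gamma$. An open dense subset of $\mathcal Z$ has a neighborhood in the parameter space from which every orbit converges linearly to a point of $\mathcal Z$.

This is proved in Appendix E. Part (a) excludes every rate $O(t^{-1-\eta})$ with $\eta>0$. It covers alternating GDA, extragradient and Hamiltonian methods whenever their update maps are nonsingular.

At $k=k_*$, exactly $p(p+1)/2$ units lie in $V$. This is the number of rank-one measurements needed to determine a symmetric matrix, a count familiar from frame theory (Balan et al., 2009). By Proposition 2.1, the extra units change neither the value of the game nor its optimal generators.

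## 4 Application to the Gaussian benchmark

Zhang (2025) takes $d=k=5$, $p=4$, $\epsilon=10^{-6}$ and eigenvalues $(16,9,4,1,0.01)$. Our formulas give
$$\tau_*\approx1+8\times10^{-6},\qquad R_\tau=\sqrt{22.5/\tau},\qquad k_*=11.$$
Both parts of Theorem 3.4 apply for $\tau\ge4$. The threshold $\tau_*$ separates the unstable run at $\tau=1$ from the stable runs at $\tau=10$ and $100$.

At $\tau=100$, the attracting points constructed in Appendix F have errors up to about $0.47$ in Frobenius norm and $0.41$ in operator norm. The reported error $0.2$ lies in this range. That experiment also monitors $f$ and the alignment $\langle v,h\rangle/|h|$. Both take their ideal values on all of $\mathcal C$, so neither detects the error.

This comparison shows consistency only. The experiment uses stochastic gradients, and its steps are much larger than our linearization allows at $\epsilon=10^{-6}$.

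## 5 Conclusion

The Gaussian benchmark has no bad local minimax point, but $\tau$-GDA and $\tau$-SGA almost never converge to a good one. A larger $\tau$ shrinks the attracting set of $\tau$-GDA like $\tau^{-1/2}$ without reducing it to the solutions. Adding $p(p-1)/2$ hidden units restores local linear convergence to PCA, and fewer cannot.

We have not shown that orbits started far from $\mathcal C$ converge. The distribution of the error within $(0,R_\tau]$ under random initialization or gradient noise also remains open.

## A Notations and preliminary facts

We write $X=W^\top\Sigma W$, $Y=W^\top AA^\top W$ and $a_i=A^\top w_i$. Principal blocks are denoted $X_J$, $X_K$, and so on. The all-ones vector is $\mathbf 1$.

**Lemma A.1.** On $[0,\infty)$ we have $\varphi'>0>\varphi''$ and $\psi''>0$. Moreover $\varphi'(0)=1/(2\epsilon)$, and $\psi$ is increasing.

*Proof.* All claims except $\psi''>0$ follow by differentiating under the expectation. Take independent copies $Z_1,Z_2$ of $Z$, and put $\alpha_i=Z_i^2/\epsilon^2$ and $U_i=1+\alpha_is\ge1$. Then $\psi(s)=\epsilon^2\,\mathbb E(\sqrt{U_1}-1)(\sqrt{U_2}-1)$. The second derivative of the product is
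$$\frac{\alpha_1^2}{4U_1^{3/2}}+\frac{\alpha_2^2}{4U_2^{3/2}}-\frac{(\alpha_1-\alpha_2)^2}{4(U_1U_2)^{3/2}}\ \ge\ \frac{\alpha_1\alpha_2}{2(U_1U_2)^{3/2}},$$
which is almost surely positive. ∎

**Lemma A.2.** For small $\gamma$, the update rule (1) is nonsingular.

*Proof.* Since $\varphi$ is holomorphic on $\operatorname{Re}s>0$, the map $\mathbf T$ is real-analytic on the open set $\mathcal O=\{a_i\ne0\text{ for all }i\}$. Its complement is the union of the sets $\{w_i=0\}$ and $\{w_i\neq0,\ a_i=0\}$, which are submanifolds of codimension at least two. Hence $\mathcal O$ meets each of the finitely many components of the parameter space in a connected set.

Fix one point in each of these sets. For small $\gamma$, the derivative $\mathbf T'$ is invertible there, because $\mathbf T$ is the identity at $\gamma=0$. By analyticity, $\mathbf T$ is a local diffeomorphism outside a null set. ∎

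At a critical point, $\mathbf T'=I+\gamma M$ with
$$M=\begin{pmatrix}-I&-\theta B\\-\frac\theta\tau B^\top&\tau I\end{pmatrix}\mathrm{Hess}f.\tag{4}$$
We also use the following fact. If $\zeta^2+\alpha\zeta+\beta=0$ with $\alpha,\beta>0$, then
$$|1+\gamma\zeta|<1\qquad\text{for }0<\gamma<\min(2/\alpha,\alpha/\beta).\tag{5}$$
Indeed, real roots lie in $(-\alpha,0)$, and nonreal roots satisfy $|1+\gamma\zeta|^2=1-\gamma\alpha+\gamma^2\beta$.

## B Critical points and their Hessians

Call a point *split* if there is a partition $J\cup K$, with $K\ne\emptyset$, such that:

- $(w_i)_{i\in K}$ is an orthonormal basis of a $\Sigma$-invariant subspace of $\ker A^\top$;
- $v_J=0$, and $h=\nu v$ for some $\nu\ne0$.

Then $f=\nu$. Since $W^\top W$ is a projector whose diagonal entries on $K$ equal one, $w_j\perp w_i$ for $j\in J$ and $i\in K$. Thus $X$ and $Y$ are block diagonal, and $Y_K=0$.

Put $n=|J|$, $A_J=W_J^\top A$ and $E=X_J-Y_J$, where $W_J$ has columns $(w_j)_{j\in J}$. Then $Y_J=A_JA_J^\top$, and $E$ has zero diagonal. Define $S$ and $L$ by (3). All points of $\mathcal C$ are split.

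**Lemma B.1.** If $k=d$, every critical point is split. Moreover, $(X_{ii}-X_{ll})X_{il}=0$ for $i,l\in K$.

*Proof.* Let $K$ be the support of $v$. Stationarity in $A$ reads $\sum_iv_i\varphi'(Y_{ii})w_ia_i^\top=0$, so $a_i=0$ on $K$. Stationarity in $v$ gives $h=\nu v$, and $\nu\ne0$ because $h_i=g(X_{ii})>0$ on $K$.

Put $t_i=v_i\varphi'(X_{ii})$. Stationarity under rotation of the pair $(w_i,w_l)$ gives $(t_i-t_l)X_{il}=0$. We have $t_j=0$ on $J$, and $t_i=\psi'(X_{ii})/(2\nu)\ne0$ on $K$. Hence $X$ is block diagonal. The last claim follows because $\psi'$ is injective. ∎

Around a split point we use the chart
$$(\Xi,\Omega,u)\mapsto\Big(A+\Xi,\ We^\Omega,\ \frac{v+u}{|v+u|}\Big),\qquad\Omega^\top=-\Omega,\quad u\perp v.$$
For $k>d$ we require $(I-W^\top W)\Omega(I-W^\top W)=0$, which restricts only the principal block $\Omega_J$. The metric at the origin is $\|\Xi\|_F^2+\sum_{i<l}\Omega_{il}^2+|u|^2$. Decompose $\Xi=\Xi_J+\sum_{i\in K}w_i\xi_i^\top$ with $\xi_i=\Xi^\top w_i$, and put $\omega_i=(\Omega_{ji})_{j\in J}$ for $i\in K$.

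**Lemma B.2.** A split point with diagonal $X_K$ is critical. At any split critical point, the quadratic Taylor term of $f$ has the form
$$q=q_1(\Xi_J,\Omega_J,u_J)+q_2\big((\xi_i,\omega_i)_{i\in K}\big)+q_3(\Omega_K,u_K).$$

(a) With $C=\operatorname{diag}(2\varphi'(X_{jj}))_{j\in J}$, $(P\Xi_J)_j=w_j^\top\Xi_Ja_j$ and $(Q\Omega_J)_j=\sum_{l\in J}E_{jl}\Omega_{lj}$,
$$q_1=-\frac\nu2|u_J|^2+u_J^\top C(Q\Omega_J-P\Xi_J).$$
If $k=d$, then $PP^*=S$ and $QQ^*=L$.

(b) Suppose $X_K=\operatorname{diag}(\mu_i)$. Put $b_i=v_i/\epsilon$, $\kappa_i=\kappa(\mu_i)$ and $N_i=X_J-\mu_iI$. Then
$$q_2=\sum_{i\in K}\frac{b_i}2\Big(\kappa_i\,\omega_i^\top N_i\omega_i-|\xi_i+A_J^\top\omega_i|^2\Big).$$
If also $\nu>0$, then $q_3$ is negative definite.

(c) If $k=d$, $\nu>0$ and $X_K$ is not diagonal, then $q_3$ takes a positive value.

*Proof.* Superscripts denote homogeneous Taylor terms. As $u\perp h$, the linear term of $f$ is $v^\top h^{(1)}$, and
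$$q=-\frac\nu2|u|^2+u^\top h^{(1)}+v^\top h^{(2)}.$$
Expanding $e^{-\Omega}Xe^\Omega$ and $(A+\Xi)^\top We^\Omega$ gives
$$X_{ii}^{(1)}=2(X\Omega)_{ii},\qquad X_{ii}^{(2)}=(\Omega^\top X\Omega+X\Omega^2)_{ii},\qquad a_i^{(1)}=\Xi^\top w_i+\sum_l\Omega_{li}a_l.$$
For $j\in J$ we have $X_{jj}=Y_{jj}$, so $h_J^{(1)}=C(Q\Omega_J-P\Xi_J)$. For $i\in K$,
$$h_i^{(1)}=\varphi'(X_{ii})X_{ii}^{(1)},$$
$$h_i^{(2)}=\varphi'(X_{ii})X_{ii}^{(2)}+\tfrac12\varphi''(X_{ii})\big(X_{ii}^{(1)}\big)^2-\varphi'(0)|\xi_i+A_J^\top\omega_i|^2.$$
Here $X_{ii}^{(1)}$ depends only on $\Omega_K$, and it vanishes if $X_K$ is diagonal. Since $X$ is block diagonal, $X_{ii}^{(2)}$ is a form in $\Omega_K$ plus a form in the $\omega_l$. This proves criticality, the splitting and the formula for $q_1$.

If $k=d$, then $P^*u=\sum_ju_jw_ja_j^\top$ has squared norm $u^\top Su$. Also $u^\top Q\Omega_J=\sum_{l<j}(u_j-u_l)E_{jl}\Omega_{lj}$, so $|Q^*u|^2=u^\top Lu$.

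In case (b), $X_{ii}^{(2)}=\omega_i^\top N_i\omega_i+\sum_{l\in K}(\mu_l-\mu_i)\Omega_{li}^2$. This gives $q_2$. Using $v_i\varphi'(\mu_i)=\psi'(\mu_i)/(2\nu)$, it also gives
$$q_3=-\frac\nu2|u_K|^2-\frac1{2\nu}\sum_{i<l\in K}\big(\psi'(\mu_i)-\psi'(\mu_l)\big)(\mu_i-\mu_l)\Omega_{il}^2.$$
The $\mu_i$ are distinct, so Lemma A.1 shows that $q_3$ is negative definite when $\nu>0$.

In case (c), choose $i\ne l$ in $K$ with $X_{il}\ne0$. By Lemma B.1, $X_{ii}=X_{ll}=s$. Rotate $(w_i,w_l)$ by an angle $t$ and set $v=h/|h|$. Only $\Omega_K$ and $u_K$ vary along this curve, and
$$f^2=\text{const}+\psi(s+X_{il}\sin2t)+\psi(s-X_{il}\sin2t).$$
Since $f>0$ and $\psi''>0$, the second derivative of $f$ at $t=0$ is positive. ∎

**Lemma B.3.** At a split point with $\nu>0$, diagonal $X_K$ and $E=0$, the form $q$ is an orthogonal sum of:

- the zero form on $\ker P\oplus\{\Omega_J\}$;
- a negative definite form in discriminator variables only;
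- the forms $-\frac{b_i}2|\xi_i|^2$ on $\ker A_J$, which are absent on $\mathcal Z$;
- planar forms $\frac12(\mathsf cx^2+2\mathsf bxy-\mathsf ay^2)$ in one generator variable $x$ and one discriminator variable $y$, with $\mathsf a>0$.

The planar forms are of two types. In type I, $\mathsf c=0$, $\mathsf a=\nu$, and $|\mathsf b|$ is a nonzero singular value of $CP$. Type II has one form for each $i\in K$ and each nonzero eigenvalue $\lambda$ of $X_J$, with
$$\mathsf c=-b_i,\quad\mathsf b^2=b_i^2\lambda,\quad\mathsf a=b_i\big(\lambda-\kappa_i(\lambda-\mu_i)\big),\quad\mathsf{ac}+\mathsf b^2=b_i^2\kappa_i(\lambda-\mu_i).\tag{6}$$

*Proof.* Here $Q=0$ and $X_J=A_JA_J^\top$. Apply the singular value decomposition of $CP$ to $q_1$, and that of $A_J$ to each summand of $q_2$. The unpaired discriminator directions contribute $-\frac\nu2|u|^2$ and $-\frac12b_i\kappa_i\mu_i|\omega|^2$. These join $q_3$ in the negative definite part. ∎

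## C Proof of Proposition 2.1

**Lower bound.** For fixed $A$ and $W$, the maximum of $f$ over $v$ is $|h|$. Choose a subspace $U\subset\ker A^\top$ of dimension $d-p$. Let $\mu_1\ge\dots\ge\mu_{d-p}$ be the eigenvalues of the compression of $\Sigma$ to $U$. Build $W$ from an orthonormal eigenbasis of this compression, any orthonormal basis of $U^\perp$, and zero columns. Cauchy interlacing gives $\mu_l\ge\lambda_{p+l}$, so
$$|h|^2\ge\sum_l\psi(\mu_l)\ge\nu_*^2.\tag{7}$$
If $\max_yf(A,y)=\nu_*$, then $\mu_l=\lambda_{p+l}$ for all $l$. This forces $U=V^\perp$, because $\lambda_p>\lambda_{p+1}$. Also $h_j=0$ for every orthonormal basis $(w_j)$ of $V$. Hence $AA^\top=\Sigma_p$.

**Upper bound.** Let $AA^\top=\Sigma_p$. The matrix $R=W^\top(\Sigma-\Sigma_p)W$ has eigenvalues $\lambda_{p+1},\dots,\lambda_d$ and zeros. Concavity of $\varphi$ gives $0\le h_i\le g(R_{ii})$. By Lemma A.1 and Jensen's inequality,
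$$|h|^2\le\sum_i\psi(R_{ii})\le\operatorname{tr}\psi(R)=\nu_*^2.$$
By strict convexity, equality forces $R$ to be diagonal. If then $R_{ii}=\lambda>0$, the identity $WR=(\Sigma-\Sigma_p)W$ gives $(\Sigma-\Sigma_p)w_i=\lambda w_i$, and so $|w_i|=1$. If $R_{jj}=0$, then $w_j\in V$. Together with $v=h/|h|$, these conditions describe $\mathcal Z$, where equality does hold.

Points of $\mathcal C$ are split with diagonal $X_K$ and $\nu=\nu_*$, so they are critical by Lemma B.2. This proves (a). From now on $k=d$.

**Points of $\mathcal Z$ are local minimax.** The discriminator is a global maximizer. For $A'$ near $A$, the space $\ker A'^\top$ is near $V^\perp$. The eigenvalues of $\Sigma$ are simple, so the basis in (7) can be chosen near $W$. Taking $v_J=0$ and $v_K$ proportional to $(g(\mu_l))_l$ gives a nearby response with payoff at least $\nu_*$.

**Local minimax points lie in $\mathcal Z$.** Such a point $z$ is split and has $\mathrm{Hess}_yf\preceq0$. Varying $u$ alone gives $\nu>0$, and Lemma B.2(c) shows that $X_K$ is diagonal. If $E\ne0$, then $Q\ne0$, and $q_1$ takes a positive value with $\Xi_J=0$. This also proves the assertion about $\mathcal C\setminus\mathcal Z$. Thus $E=0$, so $Y_J=X_J\succ0$ and $n\le p$.

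Suppose $z\notin\mathcal Z$. If $n<p$, then $\ker A_J\ne0$. If $n=p$, then $X_J$ has an eigenvalue $\lambda<\mu_i$ for some $i\in K$. By (6), the maximum over $y$ of the corresponding planar form is $(\mathsf{ac}+\mathsf b^2)x^2/(2\mathsf a)$, which is negative for $x\ne0$. In both cases, Lemma B.3 yields a direction $\Xi$ for which the maximum of $q$ over the discriminator variables is negative.

Parametrize nearby discriminators by $(WOe^\Omega,(v+u)/|v+u|)$, where $O\in O(n)$ acts on the columns in $J$ and $\Omega_J=0$. Since $E=0$, each $(A,WO,v)$ is critical with value $\nu$. The Hessian in $(\Omega,u)$ is negative definite at $O=I$. By the implicit function theorem, the maximum of $f$ over $(\Omega,u)$ in a small fixed ball is a smooth function $\Phi(A',O)$ near $(A,I)$.

We have $\Phi(A,O)=\nu$ and $\partial_{A'}\Phi(A,O)=0$. The second derivative along $\Xi$ is negative at $(A,I)$, hence also nearby. Therefore $\Phi(A+t\Xi,O)<\nu$ for all small $t\ne0$ and all $O$ near $I$. This contradicts local minimaxity.

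Finally, a DSE would lie in $\mathcal Z$. There $\mathrm{Hess}_yf$ vanishes along $\Omega_J$, a nonzero space since $p\ge2$. So no DSE exists. ∎

## D Proofs of Lemma 3.1 and Theorem 3.2

### D.1 Proof of Lemma 3.1

Take coordinates $(s,w)$ centered at $z$, with $\mathcal F=\{w=0\}$. Then $\mathbf T(s,w)=(s+O(|w|),\,G(s,w)w)$, where $G$ is continuous and $G(0,0)$ has spectral radius less than one. In a suitable norm, $\|G\|\le r<1$ near the origin. While the orbit stays there, $|w_t|\le r^t|w_0|$ and the total displacement of $s$ is $O(|w_0|)$. An orbit that starts close enough therefore never leaves, and it converges as claimed. ∎

### D.2 Proof of Theorem 3.2

We combine the graph transform (Shub, 1987) with a comparison of volumes.

**Localization.** Fix $m\ge1$. Let $\mathcal F_m$ be the set of limits allowed in (a), or in (b), that satisfy $m(z)=m$. Take a chart centered at $z^*\in\mathcal F_m$, and let $G^*=\mathbf T'(z^*)$. Split the space as $U\oplus U'$ according to the eigenvalues of $G^*$ of modulus $\ge1$ and $<1$. Let $\pi$ be the projection onto $U$.

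Choose $0<\alpha<\beta<1$ and norms such that $|G^*x|\ge\beta|x|$ on $U$ and $|G^*x'|\le\alpha|x'|$ on $U'$. Use the maximum norm on the sum. Fix $\eta$ with $0<3\eta<\beta-\alpha$, and a closed ball $\mathcal B$ around $z^*$ on which $\|\mathbf T'-G^*\|\le\eta$.

Let $\mathcal A$ be the Borel set of points whose orbits stay in $\mathcal B$ and converge to a point of $\mathcal F_m$, summably in case (b). The interiors of countably many such balls cover $\mathcal F_m$. Since $\mathbf T$ is nonsingular, it suffices to show that $\mathcal A$ is null. By Fubini's theorem, it suffices to show that $\mathcal A\cap\Pi$ is null in every affine plane $\Pi$ parallel to $U$.

**Injectivity.** Let $\|G-G^*\|\le\eta$ and $|x'|\le|x|$. The $U$-component of $G(x,x')$ has norm at least $(\beta-\eta)|x|$, and the $U'$-component has norm at most $(\alpha+\eta)|x|$. So $G$ preserves the cone $\{|x'|\le|x|,\ x\ne0\}$.

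This applies to averages of $\mathbf T'$ along segments in $\mathcal B$. The difference of two distinct orbits from $\mathcal A\cap\Pi$ therefore stays in the cone. Hence $F_t=\pi\circ\mathbf T^t|_\Pi$ is injective on $\mathcal A\cap\Pi$, and for Borel sets $\mathcal A'\subset\mathcal A\cap\Pi$,
$$\operatorname{vol}F_t(\mathcal A')=\int_{\mathcal A'}|\det F_t'|.\tag{8}$$

**Jacobians.** A matrix $G$ as above maps the graph of a linear map $\Lambda:U\to U'$ with $\|\Lambda\|\le1$ onto the graph of
$$\Gamma_G(\Lambda)=(G_{21}+G_{22}\Lambda)(G_{11}+G_{12}\Lambda)^{-1}.$$
The identity
$$\Gamma_G(\Lambda)-\Gamma_G(\tilde\Lambda)=\big(G_{22}-\Gamma_G(\tilde\Lambda)G_{12}\big)(\Lambda-\tilde\Lambda)(G_{11}+G_{12}\Lambda)^{-1}$$
shows that $\Gamma_G$ contracts the unit ball with ratio $r=(\alpha+2\eta)/(\beta-\eta)<1$. It is also Lipschitz in $G$.

Consider an orbit $z_t\to z$ with $z_0\in\mathcal A\cap\Pi$. Put $G_t=\mathbf T'(z_t)$ and $G=\mathbf T'(z)$, and let $\Lambda$ be the fixed point of $\Gamma_G$. On the quotient by the graph of $\Lambda$, the map $G$ acts as $G_{22}-\Lambda G_{12}$, which has norm less than one. Thus the $m$ eigenvalues of $G_{11}+G_{12}\Lambda$ are exactly those of $G$ of modulus at least one. Consequently
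$$\Delta:=|\det(G_{11}+G_{12}\Lambda)|\ge1,$$
with strict inequality in case (a).

Set $\Lambda_0=0$ and $\Lambda_{t+1}=\Gamma_{G_t}(\Lambda_t)$. Then
$$|\det F_t'(z_0)|=\prod_{s<t}\Delta_s,\qquad\Delta_s=|\det(G_{s,11}+G_{s,12}\Lambda_s)|>0.$$
Since $\mathbf T$ is $C^2$,
$$\|\Lambda_{t+1}-\Lambda\|\le r\|\Lambda_t-\Lambda\|+O(|z_t-z|).$$
Therefore $\Delta_t\to\Delta$, and in case (b) we have $\sum_t|\Delta_t-\Delta|<\infty$.

**Conclusion.** In case (a), the integrand in (8) tends to infinity pointwise, while the left side is bounded. Fatou's lemma shows that $\mathcal A\cap\Pi$ is null.

In case (b), the integrand has a positive lower limit at every point. Suppose $\mathcal A\cap\Pi$ has positive measure. By Egorov's theorem, the orbits converge uniformly on a subset $\mathcal A'$ of positive measure. The sets $F_t(\mathcal A')$ then lie in shrinking neighborhoods of $\pi(\mathcal F\cap\mathcal B)$. This set is compact, and it is null in $U$ because $\dim\mathcal F<m$. So the left side of (8) tends to zero, contradicting Fatou's lemma. ∎

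## E Proofs of Theorems 3.3 and 3.5

### E.1 Proof of Theorem 3.5(a)

Let $z=(A,W,v)\in\mathcal Z$. Since $|J|=k-d+p<p(p+1)/2$, there is a nonzero symmetric operator $H$ on $V$ with $w_j^\top Hw_j=0$ for all $j\in J$. For small $t$, put
$$A(t)=(\Sigma_p+tH)^{1/2}\Sigma_p^{-1/2}A,$$
with powers taken on $V$. Then $A(t)A(t)^\top=\Sigma_p+tH$.

The curve $(A(t),W,v)$ lies in $\mathcal C$, so it consists of fixed points. It is not tangent to $\mathcal Z$, because $H\neq0$. Thus $\mathbf T'(z)$ fixes $T_z\mathcal Z$ and one further direction, and $m(z)>\dim\mathcal Z$. Theorem 3.2(b) applies. ∎

### E.2 Spectral analysis on $\mathcal Z$

The matrix (4) respects the decomposition in Lemma B.3. It vanishes on $\ker P\oplus\{\Omega_J\}$, and it is negative definite on the purely discriminator part. On a planar form it has
$$\text{trace}=-\mathsf c-\tau\mathsf a-\theta\Big(1+\frac1\tau\Big)\mathsf b^2,\qquad\det=\Big(\tau+\frac{\theta^2\mathsf b^2}\tau\Big)(\mathsf{ac}+\mathsf b^2).$$
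Type I has negative trace and positive determinant. In type II we have $\lambda\ge\lambda_p>\mu_i$, so the determinant is positive by (6). Its trace is
$$b_i\Big[1-\tau\big(\lambda-\kappa_i(\lambda-\mu_i)\big)-\theta\Big(1+\frac1\tau\Big)b_i\lambda\Big],\qquad b_i=\frac{g(\mu_i)}{\epsilon\nu_*}.$$
Since $\kappa$ decreases and $g$ increases, the bracket is largest at $\lambda=\lambda_p$ and $\mu_i=\lambda_d$. So all traces are negative exactly when (2) holds.

Assume (2). Only the type I forms vary over $\mathcal Z$. Their traces are at most $-\tau\nu_*$, and their traces and determinants are bounded. By (5), one $\gamma_0$ therefore works on all of $\mathcal Z$. For $\gamma<\gamma_0$, every eigenvalue of $\mathbf T'(z)$ lies in the open unit disc, apart from those on $\ker P\oplus\{\Omega_J\}$.

### E.3 Proof of Theorem 3.3

If (2) fails, some planar block has nonnegative trace and positive determinant. It has an eigenvalue $\zeta\ne0$ with $\operatorname{Re}\zeta\ge0$, so $|1+\gamma\zeta|>1$. This proves (c). In this case (a) follows from Proposition 2.1, Lemma A.2 and Theorem 3.2(a).

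Suppose (2) holds. Since $PP^*=S\succ0$, the space $\ker P\oplus\{\Omega_J\}$ has dimension $p^2-p+p(p-1)/2=\dim\mathcal C$. Lemma 3.1 applies with $\mathcal F=\mathcal C$ at each point of $\mathcal Z$, and gives the linear convergence in (b).

In particular, any orbit that converges to a point of $\mathcal Z$ does so linearly. By Lemma A.2 and Theorem 3.5(a), these orbits form a null set. This proves (a) and the rest of (b). ∎

### E.4 Proof of Theorem 3.5(b)

Now $n\ge p(p+1)/2>p$. Let $\mathcal Z^\circ$ be the open subset of $\mathcal Z$ on which the $w_jw_j^\top$, $j\in J$, span the symmetric operators on $V$.

Such Parseval frames exist. Take the vectors $e_i$ and $e_i+e_l$ for $i,l\le p$ with $i<l$, add zero vectors, and multiply them all by the inverse square root of their frame operator. The manifold of Parseval frames is connected and analytic, and failure to span is an algebraic condition. So $\mathcal Z^\circ$ is dense in $\mathcal Z$.

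On $\mathcal Z^\circ$ we have $\ker P=\{\Xi_J:\Xi_JA^\top+A\Xi_J^\top=0\}$, the tangent space of the orbit $A\cdot O(p)$. Hence $\ker P\oplus\{\Omega_J\}=T_z\mathcal Z$. By Appendix E.2, Lemma 3.1 applies with $\mathcal F=\mathcal Z$. ∎

## F Proof of Theorem 3.4

### F.1 Spectral analysis at a general critical point

Here $k=d$ and $\theta=0$. The matrix $M$ is that of the linear field $(-\nabla_xq,\tau\nabla_yq)$, so it splits according to Lemma B.2. Its first block is
$$\dot\Xi_J=P^*Cu_J,\qquad\dot\Omega_J=\tau Q^*Cu_J,\qquad\dot u_J=\tau C(Q\Omega_J-P\Xi_J)-\tau\nu u_J.$$
The variables $(\Xi_J,\Omega_J)$ span a space of dimension $n'=np+n(n-1)/2$. Taking a Schur complement and using $PP^*=S$ and $QQ^*=L$, we obtain the characteristic polynomial
$$\zeta^{n'-n}\det\big((\zeta^2+\tau\nu\zeta)I+\tau C(S-\tau L)C\big).\tag{9}$$

If $X_K$ is diagonal, the second block is a direct sum over $i\in K$ of $b_i$ times the field
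$$\dot\xi=\xi+A_J^\top\omega,\qquad\dot\omega=\tau(\kappa_iN_i-Y_J)\omega-\tau A_J\xi.\tag{10}$$
For $n=p$, the characteristic polynomial of (10) is
$$\det\big(\zeta^2I+\zeta\,[\tau(Y_J-\kappa_iN_i)-I]+\tau\kappa_iN_i\big).\tag{11}$$

The third block is $\tau$ times the Hessian of $q_3$.

### F.2 Upper bound

A nonzero tangent step is not undone by polar projection or by normalization. Every limit $z$ of $\tau$-GDA is therefore critical, and it is split by Lemma B.1. By Lemma A.2 and Theorem 3.2(a), we may assume that $M$ has no eigenvalue with positive real part. We draw five consequences.

**1. $\nu>0$ and $X_K$ is diagonal.** If $\nu<0$ and $n>0$, the first block has trace $-\tau\nu n>0$. If $\nu<0$ and $n=0$, then $q_3$ is positive along $u_K$. Thus $\nu>0$, and Lemma B.2(c) forces $X_K$ to be diagonal. In particular, every $b_i$ is positive.

**2. $n\ge p$.** Otherwise a nonzero $\xi\in\ker A_J$, with $\omega=0$, is an eigenvector of (10) with eigenvalue one.

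**3. $\tau L\preceq S$.** Otherwise (9) has a positive root. Since $L\mathbf 1=0$, it follows that for every $u$,
$$\tau u^\top Lu\le\min_{c\in\mathbb R}(u-c\mathbf 1)^\top S(u-c\mathbf 1)=u^\top Su-\frac{(\mathbf 1^\top Su)^2}{\operatorname{tr}S}.$$
We have $\operatorname{tr}L=\|E\|_F^2$. Taking traces and applying Cauchy–Schwarz gives
$$\tau\|E\|_F^2\le\operatorname{tr}S-\frac{\operatorname{tr}S^2}{\operatorname{tr}S}\le\Big(1-\frac1n\Big)\operatorname{tr}X_J.\tag{12}$$

**4. $n=p$.** If $p=d-1$, this follows from $K\ne\emptyset$. In general, $n>p$ makes $Y_J$ singular, so $\|E\|_F\ge\lambda_d$. Then (12) gives $\tau\lambda_d^2<\operatorname{tr}\Sigma$, contrary to the hypothesis.

**5. $N_i\succeq0$ for every $i\in K$.** Otherwise the symmetric matrix in (11) has a negative eigenvalue at $\zeta=0$. It is positive definite for large $\zeta$, so it is singular at some $\zeta>0$.

By the last two steps, the $\mu_i$ are the $d-p$ smallest eigenvalues of $\Sigma$. Hence $z\in\mathcal C$, $\operatorname{tr}X_J=\operatorname{tr}\Sigma_p$ and $\|E\|_F=\operatorname{err}(z)$. Inequality (12) becomes $\operatorname{err}(z)\le R_\tau$. Theorem 3.3(a) gives $\operatorname{err}(z)>0$ outside a further null set. This proves (a).

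### F.3 Sharpness

Let $s=\operatorname{tr}\Sigma_p/p$ and $r_\tau=\sqrt{s/(p\tau)}$. The hypothesis of (b) reads $1/\tau+r_\tau<1/\tau_*$. By the Schur–Horn theorem, $V$ has an orthonormal basis $(w_j)$ with $w_j^\top\Sigma w_j=s$ for all $j$. For $0\le r\le r_\tau$, put
$$E=r(I-\mathbf 1\mathbf 1^\top),\qquad A=W_J(X_J-E)^{1/2}.$$
The square root exists, because $E\preceq rI$ and $r<1/\tau_*<\lambda_p$. Complete $W$ and $v$ as in Definition 2.1. This gives a point $z_r\in\mathcal C$ with
$$\operatorname{err}(z_r)=r\sqrt{p(p-1)},\qquad S-\tau L=sI-\tau r^2(pI-\mathbf 1\mathbf 1^\top).$$
As $r$ runs through $(0,r_\tau)$, the error runs through $(0,R_\tau)$, and $S-\tau L\succ0$.

For these $r$, the root zero of (9) has multiplicity $n'-p=\dim\mathcal C$. Each other root solves $\zeta^2+\tau\nu_*\zeta+\beta=0$ for some $\beta>0$ that is bounded uniformly in $r$. By (5), these roots satisfy $|1+\gamma\zeta|<1$ for small $\gamma$, uniformly in $r$.

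In the second block, $N_i\succ0$ and
$$Y_J-\kappa_iN_i=(1-\kappa_i)X_J+\kappa_i\mu_iI-E\succeq\Big(\frac1{\tau_*}-r_\tau\Big)I\succ\frac1\tau I.$$
Let $\zeta$ be a root of (11), and evaluate the matrix in (11) on a complex unit vector of its kernel. This gives $\zeta^2+\alpha\zeta+\beta=0$ with $\alpha,\beta>0$, so $\operatorname{Re}\zeta<0$. The conclusion holds on the compact interval $[0,r_\tau]$, so one bound on $\gamma$ again suffices. The third block is negative definite and does not depend on $r$.

Lemma 3.1 thus applies with $\mathcal F=\mathcal C$ at every $z_r$, $0<r<r_\tau$, with a common $\gamma_0$. Choose $r$ with $\operatorname{err}(z_r)\in I$. Every orbit started close enough to $z_r$ converges linearly to a point whose error lies in $I$. This proves (b). ∎
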